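# A Short Proof of the Error Bound for Multi-Response Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifying several categorical responses from a high-dimensional predictor requires estimating a tensor of discriminant coefficients. Deng, Zhang, and Molstad (2024) proposed an overlapping group lasso estimator of this tensor and established its rate of convergence. We give a short, self-contained proof of their theorem under the same assumptions. First, we absorb the noise into the penalty, so that no cone condition is needed and the overlap between groups plays no role. Second, we obtain the curvature of the loss from a chi-square tail bound at finitely many integer vectors, followed by one application of Maurey's sampling identity. The proof uses no sparse eigenvalue bound, covering argument, or empirical process inequality. It gives explicit constants, shows that the estimator exists with high probability, and also covers the latent overlapping group lasso and any number of responses.

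**Keywords:** Discriminant Analysis, Group Lasso, Maurey's Empirical Method, Restricted Eigenvalue

## 1. Introduction

Estimating sparse discriminant directions is a basic problem in high-dimensional classification (Cai and Liu, 2011; Mai et al., 2019). This article concerns linear discriminant analysis (LDA) with two categorical responses and a predictor in $\mathbb R^p$. For this model, Deng et al. (2024) arrange the discriminant directions in a three-way tensor and penalize its fibers along both response modes. Their main theorem bounds the squared estimation error by a sparsity index times $\log(p)/n$.

Their proof adapts that of Min et al. (2023) and rests on six lemmas. It places the error in a cone defined by two overlapping families of groups. It then sorts each slice of the error into blocks, in the manner of Bickel et al. (2009), and applies two-sided bounds on the sparse eigenvalues of the sample covariance matrix. The eigenvalue bounds and the noise bounds are quoted from Min et al. (2023).

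The central difficulty is to bound a singular sample covariance matrix from below in a direction that depends on the data. The regression literature offers several tools for this (Raskutti et al., 2010; Rudelson and Zhou, 2013; Liaw et al., 2017). Closest to our argument is the transfer principle of Oliveira (2013, Lemma 5.1), also used by Lecué and Mendelson (2017, Lemma 2.7). It extends a lower bound from sparse vectors to all vectors by Maurey's sampling method (Pisier, 1981). Its hypothesis is still a uniform bound over a continuum of sparse vectors, which needs a proof of its own.

We remove that step. Maurey's random vector takes only finitely many values, so the hypothesis is needed only at those values, and a union bound supplies it. We also shorten the deterministic half of the proof, by treating the penalty minus the linear noise term as a single nonnegative penalty.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 treats other penalties and compares the proof with earlier arguments. The Appendix contains the complete proof.

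## 2. Model

### 2.1 Bivariate LDA Model and Notation

Write $[m]=\{1,\dots,m\}$ and let $p\ge2$. We observe $n$ independent copies of $(\mathbf X,Y_1,Y_2)\in\mathbb R^p\times[c_1]\times[c_2]$. Number the $K=c_1c_2$ category pairs by $k\in[K]$, with $k=1$ standing for $(1,1)$, and let $Y$ be the number given to $(Y_1,Y_2)$. The model is

$$
\mathbf X\mid Y=k\sim \mathrm N_p(\boldsymbol\mu_k,\boldsymbol\Sigma),\qquad \Pr(Y=k)=\pi_k. \tag{1}
$$

We identify a tensor $\mathbf B\in\mathbb R^{p\times c_1\times c_2}$ with a $p\times K$ matrix having columns $\mathbf B_k\in\mathbb R^p$ and rows $\mathbf B_{[j]}\in\mathbb R^K$. Each row may also be read as a $c_1\times c_2$ array. Let $\|\mathbf B\|_F$ be the Frobenius norm, let $\|\mathbf B\|_{2,1}=\sum_j\|\mathbf B_{[j]}\|_2$, and let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\mathbb R^p$.

The target $\boldsymbol\beta$ has columns $\boldsymbol\beta_k=\boldsymbol\Sigma^{-1}\boldsymbol\delta_k$, where $\boldsymbol\delta_k=\boldsymbol\mu_k-\boldsymbol\mu_1$.

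### 2.2 Estimation Criterion

Let $\widehat{\boldsymbol\mu}_k$ be the sample mean of class $k$ and $\widehat{\boldsymbol\delta}_k=\widehat{\boldsymbol\mu}_k-\widehat{\boldsymbol\mu}_1$. Let $\widehat{\boldsymbol\Sigma}$ be the pooled within-class sample covariance matrix with divisor $n$. Given a norm $\rho$ on $\mathbb R^K$, consider

$$
\widehat{\boldsymbol\beta}\in\operatorname*{argmin}_{\mathbf B:\ \mathbf B_1=0}\left\{\sum_{k=1}^K\Big(\frac12\mathbf B_k^\top\widehat{\boldsymbol\Sigma}\mathbf B_k-\widehat{\boldsymbol\delta}_k^\top\mathbf B_k\Big)+\sum_{j=1}^p\rho(\mathbf B_{[j]})\right\}. \tag{2}
$$

The estimator of Deng et al. (2024, equations (9) and (12)) is (2) with

$$
\rho(\mathbf a)=\lambda_1\sum_{k_2=1}^{c_2}\|\mathbf a_{[:,k_2]}\|_2+\lambda_2\sum_{k_1=1}^{c_1}\|\mathbf a_{[k_1,:]}\|_2,\qquad \mathbf a\in\mathbb R^{c_1\times c_2}. \tag{3}
$$

## 3. Statistical Properties

We work under the assumptions of Deng et al. (2024). As in that paper, $c_1$ and $c_2$ are fixed, and $v_\varphi,v_\pi,v_\Delta$ are positive constants.

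**A1.** All eigenvalues of $\boldsymbol\Sigma$ lie in $[v_\varphi^{-1},v_\varphi]$.

**A2.** $\pi_k\ge v_\pi$ for every $k$.

**A3.** $v_\Delta\le\boldsymbol\delta_k^\top\boldsymbol\Sigma^{-1}\boldsymbol\delta_k\le3v_\Delta$ for every $k\ne1$.

Let $s_1^*$ be the largest number of nonzero rows in a slice $\boldsymbol\beta_{[:,k_1,:]}$, and let $s_2^*$ be the largest number in a slice $\boldsymbol\beta_{[:,:,k_2]}$. Put

$$
(s_1^*,s_2^*)_\phi=\phi^2s_1^*+(1-\phi)^2s_2^*,\qquad r=\sqrt{\frac{\log p}{n}},\qquad M_0=8\sqrt K\Big(v_\varphi+3v_\Delta+\sqrt{v_\varphi/v_\pi}\Big).
$$

The following is their main theorem, with its constants made explicit.

**Theorem 1** (Deng et al., 2024, Theorem 1). *Assume (1) and A1–A3, and let $\max(s_1^*,s_2^*)\log(p)/n\to0$. Fix $\phi\in[0,1]$ and $M\ge M_0$, and use the penalty (3) with $\lambda_1=\phi M\sqrt{c_2}\,r$ and $\lambda_2=(1-\phi)M\sqrt{c_1}\,r$. Then, for all large $n$,*

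$$
\Pr\left\{\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_F^2\le v_1\,(s_1^*,s_2^*)_\phi\,\frac{\log p}{n}\right\}\ge1-\frac{8K}{p},
$$

*where $v_1=(c_1+c_2)\{21\max(c_1,c_2)\,v_\varphi M\}^2$.*

We deduce it from a finite-sample bound that depends on the penalty only through its size. Let $\mathcal S=\{j:\boldsymbol\beta_{[j]}\neq0\}$ and $s=|\mathcal S|$.

**Theorem 2.** *Assume (1), with any number $K\ge2$ of classes, and A1–A3. Let $n\ge160\,v_\pi^{-2}\log p$ and $M\ge M_0$. Let $\rho$ be a norm such that, for some $\kappa\ge1$,*

$$
Mr\|\mathbf a\|_2\le\rho(\mathbf a)\le\kappa Mr\|\mathbf a\|_2\qquad\text{for all }\mathbf a\in\mathbb R^K. \tag{4}
$$

*With probability at least $1-8K/p$, the minimum in (2) is attained and every minimizer satisfies*

$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_F\le21\,\kappa\,v_\varphi M\sqrt{\frac{s\log p}{n}}. \tag{5}
$$

*The same holds without the constraint $\mathbf B_1=0$.*

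Theorem 2 places no condition on $s$. Attainment is included in the conclusion because the criterion can be unbounded below when $\widehat{\boldsymbol\Sigma}$ is singular.

## 4. Extensions and Comparisons

### 4.1 Extension to Other Penalties

For computation, Deng et al. (2024, Section 5) replace (3) by the latent overlapping group lasso of Jacob et al. (2009), which their theorem does not cover. This penalty corresponds to the norm

$$
\rho(\mathbf a)=\min_{\mathbf a'+\mathbf a''=\mathbf a}\Big\{\lambda_1\sum_{k_2}\|\mathbf a'_{[:,k_2]}\|_2+\lambda_2\sum_{k_1}\|\mathbf a''_{[k_1,:]}\|_2\Big\}.
$$

If $\min(\lambda_1,\lambda_2)=Mr$, then (4) holds with $\kappa=\max(c_1,c_2)^{1/2}$. The lower bound is the triangle inequality. The upper bound follows by assigning all of $\mathbf a$ to the term with the smaller tuning parameter.

With three or more responses, their penalty sums the Euclidean norms of the fibers along each response mode $m$, with weight $\lambda_m$. The fibers along any one mode partition the $K$ entries of $\mathbf a$. Hence (4) holds with $\kappa=\sqrt K$ when $\sum_m\lambda_m=Mr$. Theorem 2 therefore applies to both estimators.

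### 4.2 Comparison to Past Work

We know of no published proof of Theorem 1 other than the original. A shorter one could be assembled from the cone argument of Negahban et al. (2012) and a known lower bound on $\mathbf u^\top\widehat{\boldsymbol\Sigma}\mathbf u$, but the work would then lie in that bound. The table shows what each choice requires.

| Source of the lower bound | Ingredients of its proof |
|---|---|
| Deng et al. (2024) | Two-sided sparse eigenvalue bounds, a weighted cone, sorted blocks in every slice |
| Raskutti et al. (2010) | Gordon's comparison inequality, Gaussian concentration, peeling |
| Plan and Vershynin (2014) | Symmetrization, the contraction principle, Gaussian concentration |
| Liaw et al. (2017) | Sub-Gaussian increments, the majorizing measure theorem |
| Oliveira (2013); Lecué and Mendelson (2017) | A sparse eigenvalue bound by PAC-Bayes or VC theory, separate treatment of the diagonal, Maurey's identity |
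| This article | A union bound over chi-square variables, Maurey's identity |

For Gaussian data, the sparse eigenvalue bound can also be proved by covering the unit sphere of each support and extending from the cover (Baraniuk et al., 2008). Our proof needs neither the cover nor the extension. Moreover, the one chi-square estimate (8) controls the curvature, the diagonal of $\widehat{\boldsymbol\Sigma}$, and the covariance part of the noise.

Several ingredients are borrowed. The expectation computed in Lemma A.3 is the one used by Oliveira (2013) and Lecué and Mendelson (2017). In optimization, the comparison of a quadratic form on a simplex with its values on a grid is due to Bomze and de Klerk (2002), and Nesterov (2003) gave a proof by sampling. Counting the values of Maurey's vector is the classical way to bound covering numbers of the $\ell_1$ ball. The bound on $\|\widehat{\boldsymbol\beta}\|_{2,1}$ by a multiple of $\|\boldsymbol\beta\|_{2,1}$ appears, for optimal scoring, in Gaynanova (2020, Theorem 1), where it yields slow rates.

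Our contribution is the way these are combined. Taking the union bound directly on the grid removes the sparse eigenvalues. Using the norm bound in the fast-rate argument removes the cone. Reducing the penalty to (4) removes the overlapping groups.

## Appendix A. Proof of Theorems 1 and 2

### A.1 Preliminaries

We use three textbook facts about scalar random variables.

**F1.** If $Z\sim\mathrm N(0,\sigma^2)$ and $N\sim\mathrm{Binomial}(n,\pi)$, then for $y>0$,
$$\Pr(|Z|>y)\le2e^{-y^2/(2\sigma^2)},\qquad \Pr(N\le n\pi-ny)\le e^{-2ny^2}.$$

**F2.** Suppose $n$ independent normal variables with variance $\sigma^2$ form $K$ nonempty groups, with a common mean in each group. Then their within-group sum of squares is distributed as $\sigma^2\chi^2_{n-K}$.

**F3.** For $|\theta|\le1/4$, $\ \mathrm E\,e^{\theta(\chi_m^2-m)}=e^{-m\theta}(1-2\theta)^{-m/2}\le e^{2m\theta^2}$.

The lemmas below are stated under the conditions of Theorem 2. Since $v_\pi\le1/K\le1/2$, we have $n\ge160K^2\log p$, and so $K/n\le r\le640^{-1/2}$. Set

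$$
t=\left\lfloor\frac{1}{640\,r^2}\right\rfloor,\qquad\text{so that}\quad t\ge1\quad\text{and}\quad\frac1t\le1280\,r^2.
$$

Let $\mathcal W$ be the set of all sums of $t+1$ vectors from $\{\pm\mathbf e_1,\dots,\pm\mathbf e_p\}$, with repetition allowed. Let $\boldsymbol\xi$ be the $p\times K$ noise matrix with columns $\boldsymbol\xi_k=\widehat{\boldsymbol\delta}_k-\widehat{\boldsymbol\Sigma}\boldsymbol\beta_k$. Define $\mathcal E$ as the event that every class is observed and

(i) $\|\boldsymbol\xi_{[j]}\|_2\le Mr/2$ for all $j\in[p]$;

(ii) $|\mathbf w^\top(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf w|\le\frac12\mathbf w^\top\boldsymbol\Sigma\mathbf w$ for all $\mathbf w\in\mathcal W$.

### A.2 Proof of the Theorems

Theorem 2 follows at once from two lemmas, which are proved in Section A.3.

**Lemma A.1.** *On $\mathcal E$, the minimum in (2) is attained and every minimizer satisfies (5), with or without the constraint $\mathbf B_1=0$.*

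**Lemma A.2.** $\Pr(\mathcal E)\ge1-8K/p$.

**Proof of Theorem 1.** By A3, $s_1^*\ge1$. Thus $\log(p)/n\to0$, and the sample size condition of Theorem 2 holds for large $n$.

Each of the two sums in (3) is at least $\|\mathbf a\|_2$ and, by Cauchy–Schwarz, at most $\max(c_1,c_2)^{1/2}\|\mathbf a\|_2$. Also $Mr\le\lambda_1+\lambda_2\le\max(c_1,c_2)^{1/2}Mr$. Hence (4) holds with $\kappa=\max(c_1,c_2)$.

Every nonzero row of $\boldsymbol\beta$ is nonzero in some slice of each kind, so $s\le c_1s_1^*$ and $s\le c_2s_2^*$. By Cauchy–Schwarz,

$$
s\le\Big\{\phi\sqrt{c_1s_1^*}+(1-\phi)\sqrt{c_2s_2^*}\Big\}^2\le(c_1+c_2)\,(s_1^*,s_2^*)_\phi .
$$

Substituting this in the square of (5) gives the result. ∎

### A.3 Proofs of Lemmas

We first show that the finitely many inequalities in (ii) control every direction.

**Lemma A.3.** *If (ii) holds, then for all $\mathbf u\in\mathbb R^p$,*

$$
\|\mathbf u\|_2^2\le2v_\varphi\,\mathbf u^\top\widehat{\boldsymbol\Sigma}\mathbf u+2560\,v_\varphi^2\,r^2\|\mathbf u\|_1^2 .
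$$

**Proof of Lemma A.3.** Let $\mathbf A=\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma/2$. Condition (ii) says that $0\le\mathbf w^\top\mathbf A\mathbf w\le\mathbf w^\top\boldsymbol\Sigma\mathbf w$ on $\mathcal W$. Taking $\mathbf w=(t+1)\mathbf e_j$ gives $A_{jj}\le v_\varphi$.

By homogeneity, assume $\|\mathbf u\|_1=1$. With the data held fixed, draw $t+1$ independent vectors, each equal to $\operatorname{sign}(u_j)\mathbf e_j$ with probability $|u_j|$. Each has mean $\mathbf u$, and their sum $\mathbf W$ lies in $\mathcal W$. Therefore

$$
0\le\mathrm E(\mathbf W^\top\mathbf A\mathbf W)=(t+1)\sum_j|u_j|A_{jj}+(t+1)t\,\mathbf u^\top\mathbf A\mathbf u .
$$

It follows that $\mathbf u^\top\mathbf A\mathbf u\ge-v_\varphi/t$, that is, $\mathbf u^\top\boldsymbol\Sigma\mathbf u\le2\mathbf u^\top\widehat{\boldsymbol\Sigma}\mathbf u+2v_\varphi/t$. Now use A1 and $1/t\le1280r^2$. ∎

**Proof of Lemma A.1.** Define

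$$
Q(\mathbf B)=\sum_k\mathbf B_k^\top\widehat{\boldsymbol\Sigma}\mathbf B_k\ge0,\qquad q_j(\mathbf a)=\rho(\mathbf a)-\boldsymbol\xi_{[j]}^\top\mathbf a .
$$

Expanding the square shows that, up to an additive constant, the criterion in (2) equals

$$
\tfrac12Q(\mathbf B-\boldsymbol\beta)+\sum_jq_j(\mathbf B_{[j]}).
$$

Each $q_j$ is subadditive, and (i) and (4) give

$$
\tfrac12Mr\|\mathbf a\|_2\le q_j(\mathbf a)\le2\kappa Mr\|\mathbf a\|_2. \tag{6}
$$

The criterion is thus continuous and coercive, so its minimum is attained. Let $\widehat{\boldsymbol\beta}$ be a minimizer, and put $\boldsymbol\Delta=\widehat{\boldsymbol\beta}-\boldsymbol\beta$ and $L=\kappa Mr\sqrt s$. Because $\boldsymbol\beta$ is feasible,

$$
\tfrac12Q(\boldsymbol\Delta)+\sum_{j=1}^pq_j(\widehat{\boldsymbol\beta}_{[j]})\le\sum_{j\in\mathcal S}q_j(\boldsymbol\beta_{[j]}). \tag{7}
$$

Every term on the left is nonnegative, and we use this twice.

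First, drop the terms with $j\notin\mathcal S$. Subadditivity, (6), and Cauchy–Schwarz give

$$
Q(\boldsymbol\Delta)\le2\sum_{j\in\mathcal S}q_j(-\boldsymbol\Delta_{[j]})\le4L\|\boldsymbol\Delta\|_F .
$$

Second, drop $Q(\boldsymbol\Delta)$ from (7). Then (6) gives $\|\widehat{\boldsymbol\beta}\|_{2,1}\le4\kappa\|\boldsymbol\beta\|_{2,1}$. By A1, A3, and the arithmetic-geometric mean inequality, $\|\boldsymbol\beta\|_F\le(3Kv_\varphi v_\Delta)^{1/2}\le M/16$. Hence

$$
r\|\boldsymbol\Delta\|_{2,1}\le5\kappa r\|\boldsymbol\beta\|_{2,1}\le5\kappa r\sqrt s\,\|\boldsymbol\beta\|_F\le5L/16 .
$$

Finally, the vector $(\|\boldsymbol\Delta_k\|_1)_{k\in[K]}$ is the sum of the rows of $\boldsymbol\Delta$ taken in absolute value. The triangle inequality therefore gives $\sum_k\|\boldsymbol\Delta_k\|_1^2\le\|\boldsymbol\Delta\|_{2,1}^2$. Summing Lemma A.3 over the columns of $\boldsymbol\Delta$ yields

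$$
\|\boldsymbol\Delta\|_F^2\le2v_\varphi Q(\boldsymbol\Delta)+2560\,v_\varphi^2r^2\|\boldsymbol\Delta\|_{2,1}^2\le8v_\varphi L\|\boldsymbol\Delta\|_F+250\,v_\varphi^2L^2 .
$$

Thus $\|\boldsymbol\Delta\|_F\le(4+\sqrt{266})\,v_\varphi L\le21v_\varphi L$, which is (5). ∎

**Proof of Lemma A.2.** By F1 and A2, all class sizes $n_k$ are at least $nv_\pi/2$, except with probability at most $Ke^{-nv_\pi^2/2}\le K/p$. Condition on any labels with this property.

For fixed $\mathbf w$, applying F2 to the variables $\mathbf w^\top\mathbf X_i$ shows that $n\,\mathbf w^\top\widehat{\boldsymbol\Sigma}\mathbf w\sim(\mathbf w^\top\boldsymbol\Sigma\mathbf w)\chi^2_{n-K}$. For $2K/n\le x\le1/2$, Markov's inequality and F3 with $\theta=\pm x/8$ give

$$
\Pr\big\{|\mathbf w^\top(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf w|>x\,\mathbf w^\top\boldsymbol\Sigma\mathbf w\big\}\le\Pr\big\{|\chi^2_{n-K}-(n-K)|>nx/2\big\}\le2e^{-nx^2/32}. \tag{8}
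$$

Both $x=1/2$ and $x=8r$ lie in this range.

*Condition (ii).* Take $x=1/2$. We have $|\mathcal W|\le(2p)^{t+1}\le p^{4t}$, and $e^{-n/128}\le p^{-5t}$ by the choice of $t$. So (ii) fails with probability at most $2p^{-t}\le K/p$.

*Condition (i).* Write $\boldsymbol\xi_k=(\widehat{\boldsymbol\delta}_k-\boldsymbol\delta_k)-(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\beta_k$, and note that $\boldsymbol\xi_1=0$. For $k\ne1$, the $j$th entry of $\widehat{\boldsymbol\delta}_k-\boldsymbol\delta_k$ is centered normal with variance $\Sigma_{jj}(n_k^{-1}+n_1^{-1})\le4v_\varphi/(nv_\pi)$. By F1, all these entries are at most $4r\sqrt{v_\varphi/v_\pi}$ in absolute value, except with probability at most $pK\cdot2p^{-2}=2K/p$.

Next apply (8) with $x=8r$ to the vectors $\mathbf w_\pm=\mathbf e_j\pm\boldsymbol\beta_k$. Except with probability at most $2pK\cdot2p^{-2}=4K/p$, for all $j$ and $k$,

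$$
\begin{aligned}
|\mathbf e_j^\top(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\beta_k|
&=\tfrac14\big|\mathbf w_+^\top(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf w_+-\mathbf w_-^\top(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf w_-\big|\\
&\le4r\,(\Sigma_{jj}+\boldsymbol\beta_k^\top\boldsymbol\Sigma\boldsymbol\beta_k)\le4r\,(v_\varphi+3v_\Delta).
\end{aligned}
$$

Together these bound every entry of $\boldsymbol\xi$ by $M_0r/(2\sqrt K)$ in absolute value, which implies (i). The four failure probabilities sum to at most $8K/p$. ∎
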